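# Large Deviations of Geometric Graph Filters: Exact Exponents from Branched Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequencies of a geometric graph built from $n$ random points of a manifold converge to those of the Laplace-Beltrami operator. This paper determines how unlikely it is that a graph frequency stays too high by a fixed amount, and what the sample looks like when it does. In dimensions $d=2,3,4$ and at kernel parameter $\epsilon$, the logarithm of this probability is asymptotic to a constant times $-n\epsilon^{(d-1)/4}\log(1/\epsilon)$. We identify the constant. It is the product of a one-dimensional constant of the kernel and the cost of an optimal network of wires drawn on the manifold. Conditionally on the deviation, the vertices in highly overpopulated regions concentrate on an optimal network. For the response of a resolvent filter, the exponent is given by a branched transport problem in which a current $I$ costs $|I|^{2/3}$ per unit length. The results hold for dense and for relatively sparse graphs.

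## I. Introduction

Signals on a manifold are usually observed at sampled points and processed on a graph that joins nearby samples. The output is useful to the extent that filters on the graph behave like filters on the manifold. Because the sample is random, every guarantee of this kind can fail with some probability.

Wang, Ruiz and Ribeiro [1] analyze a dense graph with Gaussian weights and a relatively sparse graph with indicator weights. Their Propositions 2 and 4 bound the probability that the graph frequencies miss the manifold frequencies, and they read the two bounds as evidence that the dense graph is more reliable. Two upper bounds cannot settle such a comparison. We therefore ask for the true exponent of the failure probability, and for the samples that cause the failure.

Frequencies can be too low for a simple reason, such as an isolated vertex. We study the opposite failure, in which the frequencies are too high and a low-pass filter attenuates more than it was designed to. This requires the graph to conduct better than the manifold over macroscopic distances.

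**Contributions.** We show that the most likely way for this to happen is for a vanishing fraction of the sample to form a network of thin wires. We obtain the exact large deviation exponent of every graph frequency, together with the conditional shape of the sample (Theorem 1). For resolvent filters we express the exponent through branched transport (Theorem 2), and in dimension four this also gives the two-sided error probability (Corollary 1). The kernel enters through a single constant, which we compute for the sparse graph and locate within a factor of two for the dense graph (Proposition 1).

**Related Works.** For compactly supported kernels and a fixed tolerance, [2, Theorem 2.4] bounds the probability of an eigenvalue error by $Cn\exp(-cn\epsilon^{d/2})$. Finer errors are controlled in [3], and graphs near the percolation threshold are treated in [4]. These works give upper bounds on failure probabilities. Exact exponents for random geometric graphs are known for edge counts [5], other sums of local scores [6], and component counts [7]. The closest in spirit is [5], where surplus edges come from one crowded ball. We know of no earlier exact exponent for the deviations studied here.

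Branched transport originates in [8], [9]; see [10] for the dyadic trees that we use. The passage from a concave cost on conductances to a concave cost on currents is familiar from models of vascular networks [11]. The effect of thin conducting fibres on limit energies is a classical topic in homogenization [12]. Our rectifiability and discretization arguments adapt White's slicing and deformation ideas [13], and the treatment of the background sample follows the variational approach of [14].

**Organization.** Section II defines the graphs and the networks. Section III relates atypical samples to networks. Section IV states the exponents, Section V discusses them, and Section VI concludes. Proofs are in the appendix.

## II. Preliminary Definitions

### A. Geometric Graphs and Filters

Let $\mathcal M\subset\mathbb R^{\mathsf N}$ be a closed, connected, smooth submanifold of dimension $d\in\{2,3,4\}$, scaled so that its volume measure $\mu$ has mass one. Its Laplace-Beltrami operator $\mathcal L$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. We write $L^2_0$ for the mean-zero functions in $L^2(\mu)$, and $|\nu|$ for the total mass of a positive measure $\nu$.

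Sample $n$ points independently from $\mu$. Let $\mu_n$ be their empirical measure and $\langle\cdot,\cdot\rangle_n$ the inner product of $L^2(\mu_n)$. Put $h=\sqrt\epsilon$ and assume throughout that
$$h\to0,\qquad nh^d/\log n\to\infty .$$
The graph Laplacian $\mathbf L_n$ is defined by
$$\langle u,\mathbf L_nu\rangle_n=\mathcal E_n(u)=\sum_{\{x,x'\}}c_{xx'}\,(u(x)-u(x'))^2,\qquad c_{xx'}=\frac{\eta(|x-x'|/h)}{n^2h^{d+2}} .$$
The dense and the sparse graph correspond respectively to
$$\eta(t)=(4\pi)^{-d/2}e^{-t^2/4}\qquad\text{and}\qquad \eta(t)=\frac{2(d+2)}{\alpha_d}\,\mathbb 1_{[0,1]}(t),$$
where $\alpha_d$ is the volume of the unit ball. These are the kernels of [1], with the second doubled so that $\frac12\int_{\mathbb R^d} z_1^2\,\eta(|z|)\,dz=1$ in both cases. The graph frequencies are the eigenvalues $0=\lambda_{0,n}\le\lambda_{1,n}\le\cdots$ of $\mathbf L_n$.

For $a>0$, the manifold filter with impulse response $e^{-at}$ is the resolvent $(a+\mathcal L)^{-1}$. The *response* of its graph version to a continuous signal $f$ is
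$$Q_n=\langle f,(a+\mathbf L_n)^{-1}f\rangle_n .$$

### B. Networks and Flows

A set is *rectifiable* if countably many $C^1$ arcs cover it up to a set of zero length $\mathcal H^1$.

**Definition 1** (Network and flow). A *network* is a Borel function $m\ge0$ on $\mathcal M$ that vanishes outside a rectifiable set and has finite cost $|m|=\int m\,d\mathcal H^1$. A *flow* is a finite vector measure $T=I\tau\,\mathcal H^1$ on a rectifiable subset of $\mathcal M$ with unit tangent $\tau$. Its branched transport cost is
$$\mathcal G(T)=\int |I|^{2/3}\,d\mathcal H^1 .$$

We regard $m$ as a system of wires of conductivity $m^2$ laid on the manifold. Formally, it adds $\int m^2(\partial_\tau u)^2d\mathcal H^1$ to the Dirichlet energy. The precise definition uses Thomson's principle.

**Definition 2** (Reinforced manifold). For $g\in L_0^2$, let
$$\mathcal R_m(g)=\inf\Big\{\int|J|^2d\mu+\int\frac{I^2}{m^2}\,d\mathcal H^1:\ \operatorname{div}(J\mu+T)=g\mu\Big\},$$
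where $J$ is an $L^2$ vector field, $T$ is a flow, and $0/0=0$. This quadratic form is at most $\mathcal R_0(g)=\langle g,\mathcal L^{-1}g\rangle$, so it is compact. Denote its eigenvalues by $1/\lambda_1(m)\ge1/\lambda_2(m)\ge\cdots$, and set
$$Q(m)=\min_{g\in L^2_0}\big\{a^{-1}\|f-g\|^2+\mathcal R_m(g)\big\}.$$

The empty network gives $\lambda_i(0)=\lambda_i$ and $Q(0)=\langle f,(a+\mathcal L)^{-1}f\rangle$.

Every finite measure on $\mathcal M$ splits as $\nu=m\mathcal H^1+\nu'$, where $m$ is a network and $\nu'$ is singular to length on every $C^1$ arc. We call $m$ the *network part* of $\nu$.

## III. Geometric Graphs and Their Limit Networks

### A. The Best Wire

Suppose a unit mass of points is to be arranged along a line so that it conducts as well as possible.

**Definition 3** (Wire constant). For a finitely supported probability measure $\sigma$ on $\mathbb R$ and $\ell>0$, let
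$$\mathcal C(\sigma,\ell)=\min_U\sum_{s<t}\eta(t-s)\,\sigma_s\sigma_t\,(U(s)-U(t))^2,$$
where $U:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,0]$ and $1$ on $[\ell,\infty)$. The *wire constant* is $\kappa=\sup_{\sigma,\ell}\ell^3\,\mathcal C(\sigma,\ell)$.

**Proposition 1.** *For the sparse graph, $\kappa=2(d+2)/\alpha_d$. For the dense graph, $3.2\le(4\pi)^{d/2}\kappa\le6.1$.*

*Proof.* See Appendix A.

Define the scale and the speed
$$b=h^{(d-1)/2},\qquad s_n=\frac{nb\log(1/b)}{\sqrt\kappa}=\frac{d-1}{4\sqrt\kappa}\;n\,\epsilon^{(d-1)/4}\log\frac1\epsilon .$$
These come from the following calculation. A best wire of conductivity $m^2$ uses a fraction $mb/\sqrt\kappa$ of the sample per unit length. Its points are about $1/b$ times as crowded as usual, so each of them costs $\log(1/b)$ in log-probability.

### B. From Samples to Networks

Choose $\theta=\theta_n\to0$ so slowly that $\theta\ge1/\log(1/h)$ and $\theta^{d+2}nh^d/\log n\to\infty$. Partition $\mathcal M$ into the Voronoi cells $A$ of a maximal $\theta h$-separated set, and let $\rho_A=\mu_n(A)/\mu(A)$. A cell is *irregular* if $|\rho_A-1|>\theta$. A cell and its vertices are *heavy* if $\rho_A>1/(b\log(1/b))$.

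With $\varphi(t)=t\log t-t+1$, define the cost of the sample and its rescaled heavy part by
$$\mathcal K_n=\frac n{s_n}\sum_{A\text{ irregular}}\mu(A)\varphi(\rho_A),\qquad \nu_n=\frac{\sqrt\kappa}{nb}\sum_{x\text{ heavy}}\delta_x .$$

**Lemma 1.** *For every $t>0$, $\ \mathbb P(\mathcal K_n>t)\le e^{-(t-o(1))s_n}$.*

*Proof.* See Appendix B.

The next statement is deterministic. It says that a sample of bounded cost conducts no better than a rectifiable network of at most that cost.

**Proposition 2.** *Consider a sequence of samples with $\limsup\mathcal K_n\le t<\infty$. Along a subsequence, $\nu_n$ converges weakly to a measure $\nu$ with $|\nu|\le t$. The network part $m$ of $\nu$ satisfies*
$$\liminf Q_n\ge Q(m),\qquad \limsup\lambda_{i,n}\le\lambda_i(m)$$
*for all $a$, $f$ and $i\ge1$.*

*Proof.* See Appendix C.

### C. From Networks to Samples

Conversely, the sample can imitate any network at the corresponding price.

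**Proposition 3.** *If $\lambda_i(m)>\Lambda$, then $\mathbb P(\lambda_{i,n}\ge\Lambda)\ge e^{-(|m|+o(1))s_n}$. If $Q(m)<q$, the same lower bound holds for $\mathbb P(Q_n\le q)$.*

*Proof.* See Appendix D.

It is not obvious that networks have any effect when $d\ge3$, because a curve then has zero capacity. Infinite trees provide the necessary contact with the manifold.

**Lemma 2.** *There is a network $m_0$ such that $\|\mathcal R_{tm_0}\|\to0$ as $t\to\infty$, and such that $\mathcal R_{m+tm_0}(g)<\mathcal R_m(g)$ whenever $m$ is a network, $t>0$ and $\mathcal R_m(g)>0$.*

*Proof.* See Appendix E.

## IV. Exact Large Deviation Exponents

### A. Graph Frequencies

**Theorem 1** (Upper deviations of graph frequencies). *Let $i\ge1$ and $\Lambda>\lambda_i$. For the dense and for the sparse graph,*
$$\lim_{n\to\infty}-\frac1{s_n}\log\mathbb P(\lambda_{i,n}\ge\Lambda)=\min\{|m|:\lambda_i(m)\ge\Lambda\}.$$
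*The minimum is attained, positive and finite. Moreover, if $O$ is a weakly open set of measures that contains $m\mathcal H^1$ for every minimizer $m$, then*
$$\mathbb P(\nu_n\in O\mid\lambda_{i,n}\ge\Lambda)\to1 .$$

*Proof.* See Appendix F.

The minimum depends only on $i$, $\Lambda$ and the intrinsic geometry of $\mathcal M$. It does not depend on the embedding, the kernel, or the rate at which $\epsilon$ decreases.

### B. Graph Filters

For a distribution $\zeta$, write $\|\zeta\|_a^2=\langle\zeta,(a+\mathcal L)^{-1}\zeta\rangle\in[0,\infty]$.

**Theorem 2** (Excess attenuation). *Let $f$ be continuous with mean zero, and let $0<q<Q(0)$. For the dense and for the sparse graph,*
$$\lim_{n\to\infty}-\frac1{s_n}\log\mathbb P(Q_n\le q)=\mathcal I(q):=\inf_T\frac{\mathcal G(T)^{3/2}}{\big(q-\|f-\operatorname{div}T\|_a^2\big)^{1/2}},$$
*where the infimum is over flows with $\|f-\operatorname{div}T\|^2_a<q$. Furthermore, $\mathcal I(q)=\min\{|m|:Q(m)\le q\}\in(0,\infty)$. Conditionally on $Q_n\le q$, the measure $\nu_n$ concentrates on the minimizers as in Theorem 1.*

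*Proof.* See Appendix F.

The flow $T$ cancels part of the signal by carrying it from where $f$ is positive to where it is negative. The manifold filter acts on what remains. Since $|I|^{2/3}$ is concave, currents are cheaper to carry together than separately, which favors branching.

**Corollary 1** (Two-sided error). *Let $d=4$, let $f$ be as in Theorem 2, and let $0<\delta<Q(0)$. Then*
$$-\frac1{s_n}\log\mathbb P\big(|Q_n-Q(0)|\ge\delta\big)\to\mathcal I(Q(0)-\delta).$$

*Proof.* See Appendix F.

## V. Discussions

**Dense graphs vs. sparse graphs.** For the deviations studied here, the two graphs have the same optimal networks and exponents of the same order. At equal $\epsilon$, the exponent of the dense graph is larger by the factor $(\kappa_{\rm sparse}/\kappa_{\rm dense})^{1/2}$, which exceeds $2$ by Proposition 1. This confirms the ordering suggested in [1] and shows that the advantage is a constant factor depending only on $d$.

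**High frequencies vs. low frequencies.** In the sparse graph, a given vertex is isolated with probability at least $\exp(-Cn\epsilon^{d/2})$, and then $\lambda_{1,n}=0$. No two-sided eigenvalue estimate can therefore reach the speed $s_n$, which is much larger than $n\epsilon^{d/2}$.

**Scope.** The tolerance is fixed as $n$ grows, so the results complement the shrinking error bounds of [1]–[4]. The method uses the fact that $\lambda_{i,n}$ and $Q_n$ are monotone in the conductances, and it does not give exponents for general neural network outputs. The trees of Lemma 2 need a branching number strictly between $2^{d-2}$ and $8$, which explains the restriction $d\le4$.

## VI. Conclusions

A geometric graph whose frequencies are too high most likely contains a rectifiable network of crowded vertices. The cost of the best such network gives the exact exponent of the failure probability, and for resolvent filters this cost is the value of a branched transport problem. The closed form of the Gaussian wire constant and the exact exponents for $d\ge5$ are not determined here.

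## Appendix

Besides differentiation of measures and the coarea formula [15], we use three standard facts.

- **(F1)** Let $\Theta$ be a finite measure on $\mathbb R^{\mathsf N}$. At $\Theta$-almost every point there are radii $r\to0$ with $\Theta(B_{3r})\le C\Theta(B_r)$. The set where $\limsup_{r\to0}\Theta(B_r)/r>0$ has $\sigma$-finite length. A Borel set of $\sigma$-finite length is the union of a rectifiable set and a set that meets every Lipschitz curve in zero length [15].
- **(F2)** A finite vector measure whose divergence is a finite measure is a superposition, without cancellation, of oriented Lipschitz curves [16]. By (F1), its restriction to a set of $\sigma$-finite length is therefore a flow.
- **(F3)** Let $R=J\mu+I\tau\mathcal H^1$ have a finite measure as its divergence. For almost every small geodesic ball $B$ with a given centre, $\operatorname{div}(\mathbb 1_BR)-\mathbb 1_B\operatorname{div}R$ is a measure on $\partial B$ of mass at most $\int_{\partial B}|J|\,d\mathcal H^{d-1}+\sum_{x\in\partial B}|I(x)|$ [15, §§4.2–4.3].

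We also use *cycle cancellation*. By subtracting directed cycles, a current on a finite graph can be multiplied edgewise by factors in $[0,1]$ so that its divergence is unchanged and no edge carries more than the total source.

### A. Proof of Proposition 1

For the indicator kernel, let $k=\lceil\ell\rceil$. Let $p_0,\dots,p_k$ be the masses of the sets $(-\infty,0],(0,1],\dots,(k-1,\infty)$. Only consecutive sets interact. Taking $U$ constant on each set gives
$$\mathcal C\le\eta(0)\Big(\sum_{j=1}^k\frac1{p_{j-1}p_j}\Big)^{-1}\le\frac{\eta(0)}{k^3}\Big(\sum_j\sqrt{p_{j-1}p_j}\Big)^2\le\frac{\eta(0)}{\ell^3}.$$
For either kernel, $k+1$ equal atoms with spacing $t$ give $\mathcal C(\sigma,kt)\ge\eta(t)/(k(k+1)^2)$. Hence $\kappa\ge t^3\eta(t)$. Take $t=1$ for the indicator and $t=\sqrt6$ for the Gaussian.

For the Gaussian upper bound, use $(U(t)-U(s))^2\le(t-s)\int_s^tU'^2$ and $ze^{-z^2/4}\le\sqrt{6e}\,e^{-pz}$ with $p=2/\sqrt6$. The energy is then at most $\eta(0)\sqrt{6e}\int F_-F_+U'^2$, where $F_\pm(x)=\sum_{\pm(s-x)>0}\sigma_se^{-p|s-x|}$ and $\int F_\pm=1/p$. Optimizing over $U$ and applying Hölder's inequality gives
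$$\ell^3\mathcal C\le\eta(0)\sqrt{6e}\,\Big(\int\sqrt{F_-F_+}\Big)^2\le\tfrac32\sqrt{6e}\;\eta(0)<6.1\,\eta(0).\qquad\blacksquare$$

### B. Proof of Lemma 1

Replace the sample by a Poisson process of intensity $n\mu$. This costs a factor $e\sqrt n=e^{o(s_n)}$. A cell count with mean $p$ equals $k$ with probability at most $e^{-p\varphi(k/p)}$. Also, $\varphi(t)\ge c\theta|t-1|$ when $|t-1|>\theta$.

For fixed $\gamma\in(0,1)$, each cell therefore contributes to $\mathbb E\,e^{(1-\gamma)s_n\mathcal K_n}$ a factor of at most
$$1+\sum_{|k-p|>\theta p}e^{-c\gamma\theta|k-p|}=1+o(1/n),$$
because $\theta^2p/\log n\to\infty$. There are at most $n$ cells and they are independent. Apply Markov's inequality and let $\gamma\to0$. $\blacksquare$

### C. Proof of Proposition 2

**Step 1: Light pairs.** On heavy cells, $\varphi(\rho)\ge(1-o(1))\rho\log(1/b)$. Thus $|\nu_n|\le(1+o(1))\mathcal K_n$, and we may assume that $\nu_n\to\nu$ with $|\nu|\le t$.

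Regard $\rho$ as a function on $\mathcal M$. Write $\rho=\rho^w+\rho^l$, where $\rho^w$ is its restriction to the heavy cells. Off the heavy cells, $(\rho-1)^2\le C\varphi(\rho)/(b\log^2(1/b))$. Consequently
$$\|\rho^l-1\|_{2}\to0,\qquad\|\rho^l\|_\infty\|\rho^w\|_1\to0 .$$
Call a pair of vertices *heavy* if both are heavy, and *light* otherwise. Uniformly over symmetric functions with $0\le F(x,x')\le C(|x-x'|+h)^2$,
$$\sum_{\rm light}c_{xx'}F(x,x')\le\frac1{2h^{d+2}}\iint\big[\eta(|x-x'|/h)F\big]^*\,d\mu\,d\mu+o(1),\tag{1}$$
where $*$ denotes the supremum over the product of the two cells. This holds because the kernel on the right, including its prefactor, has bounded row integrals. It is therefore bounded on $L^2\times L^2$ and on $L^1\times L^\infty$.

**Step 2: A limit current.** Fix $a$, $f$ and a small $\gamma>0$, and pass to a subsequence that realizes $\liminf Q_n$. The functions $u_n=(a+\mathbf L_n)^{-1}f$ and $g_n=f-au_n$ are uniformly bounded, by the maximum principle. The current $j_{xx'}=c_{xx'}(u_n(x)-u_n(x'))$ has net outflow $g_n(x)/n$ at $x$, and
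$$Q_n=a^{-1}\|f-g_n\|_n^2+\sum j_{xx'}^2/c_{xx'}.\tag{2}$$

We modify this current in three ways, none of which increases the sum in (2).

1. Discard the pairs at distance more than $\sqrt h$. Their total current tends to zero.
2. Move each vertex to a nearest point of the grid $\gamma^2h\mathbb Z^{\mathsf N}$, keeping the numbers $c_{xx'}$. Let $j_e$ be the net current along the segment $e$ between two distinct grid points.
3. Cancel cycles in $(j_e)$, applying the factor of $e$ to every pair that contributes to it. Now $|j_e|\le C$.

Split $j_e=j_e^w+j_e^l$ into the contributions of heavy and light pairs. Let $J_n=J_n^w+J_n^l$ be the corresponding vector measures on the segments. Let $D_n^w$ and $D_n^l$ place the dissipation $j_{xx'}^2/c_{xx'}$ of each heavy or light pair at the midpoint of its segment. Let $\beta_n$ be the sum over light pairs of $|j_{xx'}|$ times length on the segment, and let
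$$W_n=\sum_e|j_e^w|^{2/3}\,\mathcal H^1|_e .$$

The total conductance of the heavy pairs on $e=[y,y']$ satisfies $c_e\le Ch^{-3}e^{-|e|/h}\nu_y\nu_{y'}$, where $\nu_y$ is the $\nu_n$-mass moved to $y$. The Cauchy-Schwarz and Hölder inequalities give
$$|W_n|\le|D_n^w|^{1/3}\Big(\sum_e|e|^{3/2}c_e^{1/2}\Big)^{2/3}\le C_\gamma|D_n^w|^{1/3}|\nu_n|^{2/3}.$$
By (1) and Cauchy-Schwarz, $\beta_n$ is bounded as well. Since $|j_e|\le C$, we have
$$\sum_e|j_e|\,\mathcal H^1|_e\le\beta_n+CW_n.\tag{3}$$

Pass to weak limits of all these measures, denoted by dropping $n$. They are supported on $\mathcal M$. Since $\mu_n\to\mu$, we may also assume that $g_n\mu_n\to g\mu$. Then $\operatorname{div}J=g\mu$ and $\|f-g\|\le\liminf\|f-g_n\|_n$.

For a continuous vector field $\Xi$, estimate (1) and the normalization of $\eta$ give
$$\Big|\int\Xi\cdot dJ^l\Big|\le(1+C\gamma)\,|D^l|^{1/2}\,\|\Xi\|_{L^2(\mu)}.\tag{4}$$
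Thus $J^l$ has an $L^2(\mu)$ density. The same argument shows that $\beta\ll\mu$.

**Step 3: $J^w$ is a flow.** Let $\Theta=\mu+\beta+W+D^l$. By (3), $J^w=\xi\Theta$ for a bounded $\xi$. Take a Lebesgue point $x_0$ of $\xi$ with $\xi(x_0)\neq0$, and a small doubling radius $r$ from (F1). Constants in this step may depend on $x_0$. We show that $p=\Theta(B_{3r})/r$ is bounded below.

Choose a unit vector $v$ that is not normal to $\mathcal M$ at $x_0$ and satisfies $v\cdot\xi(x_0)>0$. Let $\pi(z)=v\cdot z$. Let $\chi$ be a cutoff equal to $1$ on $B_r$ and supported in $B_{2r}$, with $|\nabla\chi|\le C/r$. Let $S_n=S_n^w+S_n^l$ be the density of $\pi_\#(\chi\,v\cdot J_n)$, that is, the weighted flux across the level sets of $\pi$. For large $n$,
$$\int S_n^w\ge crp,\qquad\int|S_n^w|^{2/3}\le2rp,\qquad\sup|S_n|\le Cp .$$
The first bound follows from the choice of $x_0$ and $r$. The second follows from subadditivity of $|\cdot|^{2/3}$. The third follows from $S_n'=\pi_\#\operatorname{div}(\chi J_n)$ and (3).

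The set $E=\{|S_n^w|>p^{5/4}\}$ has length $|E|\le2rp^{1/6}$. The measure $\pi_\#(\mu|_{B_{3r}})$ has density at most $Cr^{d-1}$, so for every $\ell>0$,
$$\int_{B_{3r}}\big|E\cap[\pi x-\ell,\pi x+\ell]\big|^2d\mu(x)\le C\ell^2r^{d-1}|E| .$$
Use this in (1), grouping the pairs by their distance in multiples of $h$. Cauchy-Schwarz and $r^{d-1}\le Cp$ then yield
$$\int_E|S_n^l|\le C(rp)^{1/2}\big(r^{d-1}|E|+o(1)\big)^{1/2}\le Crp^{13/12}+o(1).$$
On $E$ we have $|S_n^w|\le|S_n|+|S_n^l|$. Combining the estimates gives
$$crp\le Crp\,\big(p^{1/4}+p^{1/6}+p^{1/12}\big),$$
so $p$ is bounded below.

By (F1), $J^w$ is carried by a set of $\sigma$-finite length. This set is $\mu$-null, so $J^w$ is the restriction of $J$ to it. By (F2), $J^w=I\tau\mathcal H^1$ is a flow.

**Step 4: The dissipation of the flow.** Apply differentiation of measures on the $C^1$ arcs that carry $J^w$. At $\mathcal H^1$-almost every point $x_0$ of these arcs, the measures $\nu$, $D^w$, $\Theta$ and $J$, magnified by $1/r$ and divided by $r$, converge to constant multiples of length on the tangent line. The multiple is $m(x_0)$ for $\nu$ and $I(x_0)\tau$ for $J$. Call it $\delta(x_0)$ for $D^w$. Moreover, $\beta(B_r)=o(r)$. We claim that
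$$I^2\le(1+C\gamma)\,\delta\,m^2\quad\text{at }x_0.\tag{5}$$
In this step, error terms refer to $n\to\infty$ followed by $r\to0$.

Let $\chi$ be a rescaled cutoff equal to $1$ on $B_{(1+\gamma)r}$ and supported in $B=\overline B_{(1+2\gamma)r}$. For a grid point $y$, let $s(y)$ be $\tau\cdot(y-x_0)$ rounded to $\gamma^2h\mathbb Z$. Let $U:\mathbb R\to[0,1]$ be any function equal to $0$ on $(-\infty,-r]$ and to $1$ on $[r,\infty)$, and evaluate it at grid points through $s$. Write $\Delta_e$ for the increment along $e$, and use a bar for the average over its endpoints. Then, uniformly in $U$,
$$\sum_ej_e\,\bar\chi_e\,\Delta_eU=\sum_ej_e\,\Delta_e(\chi U)-\sum_ej_e\,\bar U_e\,\Delta_e\chi=I+o(1).\tag{6}$$
Indeed, the first sum in the middle is bounded by the mass of $\operatorname{div}J_n$ in $B$, which is $o(1)$. In the second sum, replace $U$ by the linear ramp from $-r$ to $r$. This affects only a region that stays away from the tangent line after magnification, so by (3) the change is $o(1)$. With the ramp, the sum tends to $-I$.

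We now choose $U$. The light part of the left side of (6) equals $\sum_kF_k(U_{k+1}-U_k)$, where $F_k$ is the weighted light flux across the $k$-th gap of $\gamma^2h\mathbb Z$. By Hölder's inequality,
$$w:=\sum_kh|F_k|^{2/3}\le C_\gamma r^{1/3}\beta_n(B_{2r})^{2/3}=o(r).$$
Let $\sigma$ be the image under $s$ of the $\nu_n$-mass within $2\sqrt h$ of $B$, with an additional mass $h|F_k|^{2/3}$ at both ends of each gap. Put $h'=(1+\gamma)h$. By Definition 3 and scaling, there is a $U$ with
$$\sum_{s<s'}\frac{\eta((s'-s)/h')}{\kappa h'^3}\,\sigma_s\sigma_{s'}\,(U(s)-U(s'))^2\le\frac{|\sigma|^2}{(2r)^3}.\tag{7}$$

A heavy pair has $c_{xx'}=\eta(|x-x'|/h)\,\nu_n\{x\}\nu_n\{x'\}/(\kappa h^3)$. Projection and rounding increase distances by at most $C\gamma^2h$. For both kernels, $c_{xx'}$ is therefore at most $1+C\gamma$ times the coefficient that the pair contributes to (7).

The additional masses give the $k$-th gap a further conductance of at least $c|F_k|^{4/3}/h$. The fluxes $F_k$ dissipate at most $Cw$ in these conductances. Applying Cauchy-Schwarz to (6), we obtain
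$$|I|-o(1)\le\big((1+C\gamma)D^w(B)+o(r)\big)^{1/2}\;\frac{\nu(B)+o(r)}{(2r)^{3/2}} .$$
This proves (5).

**Step 5: Conclusion.** The flow $J^w$ and the tangential part of $J^l$ are admissible for $\mathcal R_m(g)$. By (4) and (5), $\mathcal R_m(g)\le(1+C\gamma)(|D^l|+|D^w|)$. Hence (2) gives $Q(m)\le(1+C\gamma)\liminf Q_n$. The network $m$ does not depend on $\gamma$, so we may let $\gamma\to0$.

For $a=1$, the quadratic form $f\mapsto Q(m)$ has eigenvalues $1$ and $1/(1+\lambda_i(m))$, $i\geq1$. Approximate the span of its top $i+1$ eigenfunctions by a space of continuous functions. On this space the forms $Q_n$ are equicontinuous, so the lower bound on $Q_n$ is uniform on the unit sphere. The min-max principle gives $\limsup\lambda_{i,n}\le\lambda_i(m)$. $\blacksquare$

### D. Proof of Proposition 3

Fix a finite set $\mathcal S\subset L_0^2$ and a small $\gamma>0$. Constants $C$ may depend on $\mathcal S$ and $m$, but not on $\gamma$. We build an additional sampling density $\omega$ as a sum of *beads*, each of which is a mass spread uniformly over a small ball.

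**Step 1: The main wires.** For each $g\in\mathcal S$, choose an admissible pair $(J,T)$ of cost at most $\mathcal R_m(g)+\gamma$. Split $\{m>0\}$ into disjoint subsets of $C^1$ arcs, and keep sufficiently many of them. On these arcs, approximate $m$ in $L^1$ and each $I/m$ in $L^2$ by step functions. By Hölder's inequality, the products approximate $I$ in $L^{2/3}$.

This yields finitely many arcs $\Gamma_k$ with lengths $\ell_k$ and constants $m_k>0$. For each $g$ it also yields a flow $T_1$ with constant currents $I_k$ on these arcs, such that
$$\sum m_k\ell_k\le|m|+\gamma,\qquad\sum\frac{I_k^2\ell_k}{m_k^2}\le\int\frac{I^2}{m^2}\,d\mathcal H^1+\gamma,\qquad\mathcal G(T-T_1)\le\gamma .$$
Choose also a smooth field $J_1$ with $\|J-J_1\|^2\le\gamma$.

Take $\sigma$ and $\ell$ with $\ell^3\mathcal C(\sigma,\ell)\ge(1-\gamma)\kappa$. Moving the mass outside $[0,\ell]$ to the endpoints does not decrease $\mathcal C$, so assume that $\sigma$ is supported in $[0,\ell]$. It has atoms at both endpoints, since $\mathcal C>0$.

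Cut $\Gamma_k$ into $N_k=\lceil\ell_k/((1-\gamma)\ell h)\rceil$ equal blocks. On each block put a rescaled copy of $\sigma$ with total mass $bm_k\ell_k/(\sqrt\kappa N_k)$, made of beads of radius $\theta h$.

**Step 2: The remainder.** For each $g$, let $R=(J-J_1)\mu+T-T_1$. Its divergence is a finite measure. Put $h_0=h/100$, and let $Z$ be an ordered maximal $h_0$-separated subset of $\mathcal M$.

Successively choose balls $B_z$ centred at $z\in Z$, with radii in $(h_0,2h_0)$. We require that (F3) apply on $B_z$ to the restriction of $R$ to the complement of the earlier balls. Let $F_z^l$ and $F_z^w$ be the integral and the sum in (F3) for $R$. By the coarea formula and Markov's inequality, we may also require
$$(F_z^l)^2\le Ch^{d-2}\int_{B(z,2h_0)}|J-J_1|^2d\mu,\qquad h\,(F_z^w)^{2/3}\le C\,\mathcal G\big((T-T_1)|_{B(z,2h_0)}\big).\tag{8}$$

The sets $P_z=B_z\setminus\bigcup_{z'<z}B_{z'}$ partition $\mathcal M$. Define a current on $Z$ by
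$$\Phi_{zz'}=\operatorname{div}(\mathbb 1_{P_{z'}}R)(P_z)-\operatorname{div}(\mathbb 1_{P_z}R)(P_{z'}).$$
Its net outflow at $z$ is $\operatorname{div}R(P_z)$, and it joins only points within distance $4h_0$. By (F3), $|\Phi_{zz'}|\le C\sum_y(F_y^l+F_y^w)$, where $y$ ranges over the points of $Z$ within $8h_0$ of $z$. After cycle cancellation,
$$|\Phi_{zz'}|\le G_z^l+G_z^w,\qquad G_z^l=C\sum_yF_y^l,\qquad G_z^w=\min\Big(C_\gamma,\ C\sum_yF_y^w\Big).$$

For each $z$, put a bead of radius $h_0/4$ and mass $bh(G_z^w)^{2/3}$ at every point of $Z$ within $4h_0$ of $z$. Finally, put a bead of the same radius and of mass $bh$ at every point of $Z$ within $2h_0$ of an endpoint of some $\Gamma_k$.

By (8), the sum $\omega$ of all the beads satisfies
$$\int\omega\,d\mu\le\frac{(|m|+C\gamma)\,b}{\sqrt\kappa},\qquad\omega\le\frac{C_\gamma}{\theta^db},\qquad\int_{B(x,h)}\omega\,d\mu\le C_\gamma bh.\tag{9}$$
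There is also a finite measure $\varpi$ without atoms such that $\limsup b^{-1}\int_B\omega\,d\mu\le\varpi(2B)$ for every fixed ball $B$.

**Step 3: The probability.** Let $\tilde\mu=(1+\omega)\mu$. Let $\Omega_n$ be the event that $|\mu_n(A)/\tilde\mu(A)-1|\le2\theta$ for all cells $A$. When the points are sampled from the normalization of $\tilde\mu$, this event has probability tending to one, by Chernoff's bound. The entropy inequality for a change of measure and (9) give
$$-\log\mathbb P(\Omega_n)\le(1+o(1))\Big(n\int(1+\omega)\log(1+\omega)\,d\mu+\log2\Big)\le(|m|+C\gamma+o(1))\,s_n .$$

**Step 4: Signals on $\Omega_n$.** Take samples in $\Omega_n$, and signals $u_n$ with $\|u_n\|_n$ bounded and $\mathcal E_n(u_n)\to\mathcal E_\infty<\infty$. Let $v_n$ equal, on each cell, the mean of $u_n$ over that cell. We claim that along a subsequence $v_n\to u$ in $L^2(\mu)$, with
$$\|u_n\|_n\to\|u\|,\qquad\|\nabla u\|^2\le\mathcal E_\infty,\qquad\langle g,u\rangle^2\le\big(\mathcal R_m(g)+C\sqrt\gamma\big)\mathcal E_\infty\quad(g\in\mathcal S).\tag{10}$$

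*Compactness.* By Jensen's inequality,
$$\mathcal F_n:=\frac1{2h^{d+2}}\iint\eta\Big(\frac{|x-y|}h+4\theta\Big)(v_n(x)-v_n(y))^2\,d\tilde\mu\,d\tilde\mu\le\mathcal E_\infty+o(1).$$
Let $V_z$ be the mean of $v_n$ over $B(z,h_0/4)$. Then
$$\sum_z\int_{B(z,10h_0)}(v_n-V_z)^2\,d\tilde\mu\le Ch^2\mathcal F_n.\tag{11}$$
Interpolate the $V_z$ by a partition of unity at scale $h$, obtaining a function $V$ equal to $V_z$ on $B(z,h_0/4)$. By (11), $V$ is bounded in $H^1$ and $\|V-v_n\|\to0$. Rellich's theorem provides the limit $u$.

*The norm.* The variance of $u_n$ within cells is at most $Ch^2\theta^{-d}\mathcal E_n(u_n)\to0$. It therefore suffices to show that $\int\omega v_n^2\,d\mu\to0$.

Move the $\omega$-mass nearest to each $z$ uniformly onto $B(z,h_0/4)$, and call the result $\omega'$. By (11), it is enough to bound $\int\omega'V^2d\mu$. By (9), $\omega'\le C_\gamma/b$, so $\limsup\int_B\omega'^2d\mu\le C_\gamma\varpi(3B)$.

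Cover $\mathcal M$ by balls $B$ of radius $r$ with bounded overlap, and let $V_B$ be the mean of $V$ on $B$. Since $d\le4$, the Sobolev-Poincaré inequality gives
$$\int\omega'V^2d\mu\le2\sum_B\|\omega'\|_{L^2(B)}\|V-V_B\|_{L^4(B)}^2+C_r\int\omega'd\mu\le C_\gamma\max_B\varpi(3B)^{1/2}\,\|\nabla V\|^2+o(1).$$
The maximum tends to zero with $r$, because $\varpi$ has no atoms.

*The background.* Let $\mathcal F_n^0$ be the $\mu\otimes\mu$ part of $\mathcal F_n$. Take a smooth compactly supported radial kernel $\eta_0\geq0$ with $\eta_0(t)\le\eta(t+4\theta)$ for large $n$, and put $\sigma_0=\frac12\int z_1^2\eta_0$. We can make $\sigma_0$ arbitrarily close to $1$. For a smooth tangent field $\Xi$, symmetrization and Taylor expansion give
$$\frac1{2h^{d+2}}\iint\eta_0\Big(\frac{|x-y|}h\Big)(v_n(y)-v_n(x))\,\frac{\Xi(x)+\Xi(y)}2\cdot(y-x)\,d\mu\,d\mu=-\sigma_0\int v_n\operatorname{div}\Xi\,d\mu+o(1).\tag{12}$$
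Cauchy-Schwarz yields $|\int u\operatorname{div}\Xi\,d\mu|\le\|\Xi\|\liminf(\mathcal F_n^0)^{1/2}$. In particular, $\|\nabla u\|^2\le\mathcal E_\infty$.

*The wires.* Let $\Delta_k$ be the difference between the means of $v_n$ over the two end beads of $\Gamma_k$. Let $\mathcal F_n^k$ be the part of $\mathcal F_n$ that comes from pairs of beads in the same block of $\Gamma_k$. For large $n$, the contraction of the blocks by $1-\gamma$ absorbs all displacements of size $O(\theta h)$. The series law then gives
$$\mathcal F_n^k\ge\frac{\mathcal C(\sigma,\ell)}{N_kh^{d+2}}\Big(\frac{bm_k\ell_k}{\sqrt\kappa N_k}\Big)^2\Delta_k^2\ge(1-C\gamma)\frac{m_k^2}{\ell_k}\Delta_k^2 .$$
Moreover, $\mathcal F_n^0+\sum_k\mathcal F_n^k\le\mathcal F_n$.

Points $z,z'\in Z$ within distance $4h_0$ are joined in $\mathcal F_n$ by a conductance of at least $c\,(h^{d-2}+(G_z^w)^{4/3}/h)$. By (8), the current $\Phi$ dissipates at most $C\gamma$ in these conductances. Therefore
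$$\Big|\sum_zV_z\operatorname{div}R(P_z)\Big|\le C(\gamma\mathcal F_n)^{1/2}.$$
If $P_z$ contains an endpoint of $\Gamma_k$, then $V_z$ differs from the mean over that end bead by $O_\gamma(\sqrt h)$, because the conductance between them is at least $c_\gamma/h$. Since $\operatorname{div}R=(g-\operatorname{div}J_1)\mu-\operatorname{div}T_1$, we obtain
$$|\langle g,u\rangle|\le\|J_1\|(\mathcal F_n^0)^{1/2}+\sum_k|I_k\Delta_k|+C(\gamma\mathcal F_n)^{1/2}+o(1).$$
One more application of Cauchy-Schwarz completes the proof of (10).

**Step 5: Conclusion.** Suppose that $Q(m)<q$. Let $\mathcal S=\{g\}$, where $g$ attains $Q(m)$, and let $u_n=(a+\mathbf L_n)^{-1}f$. Then $Q_n=2\langle f,u_n\rangle_n-a\|u_n\|_n^2-\mathcal E_n(u_n)$. By (10), every limit point of $Q_n$ on $\Omega_n$ is at most
$$2\langle f-g,u\rangle-a\|u\|^2+\mathcal R_m(g)+C\sqrt\gamma\le Q(m)+C\sqrt\gamma .$$
For small $\gamma$ and large $n$, we therefore have $Q_n\le q$ on $\Omega_n$.

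Suppose instead that $\lambda_i(m)>\Lambda$. Let $\mathcal S$ be a $\delta$-net of the compact set $\{u\in L^2_0:\|u\|=1,\ \|\nabla u\|^2\le\Lambda\}$. Assume that $\lambda_{i,n}<\Lambda$ for a sequence of samples in $\Omega_n$.

Choose a unit vector $u_n$ in the span of the first $i+1$ graph eigenvectors, with $v_n$ orthogonal to the constants and to the first $i-1$ eigenfunctions of $\mathcal R_m$. The limit $u$ lies in the compact set above and satisfies $\mathcal R_m(u)\le1/\lambda_i(m)$. Applying (10) to the nearest $g\in\mathcal S$ gives
$$(1-\delta)^2\le\big(1/\lambda_i(m)+2\delta/\lambda_1+C\sqrt\gamma\big)\Lambda .$$
This is false when $\delta$, and then $\gamma$, are small. Hence $\lambda_{i,n}\ge\Lambda$ on $\Omega_n$ for large $n$.

In both cases, Step 3 with $\gamma\to0$ gives the stated probability. $\blacksquare$

### E. Proof of Lemma 2

Let $k=\min(2^d,6)$, so that $2^{d-2}<k<8$. In the unit cube, repeatedly retain $k$ of the $2^d$ dyadic subcubes, and let $\alpha$ be the resulting uniform measure. It satisfies $\alpha(B_r)\le Cr^{\log_2k}$ with $\log_2k>d-2$. It therefore has finite Newtonian energy (logarithmic if $d=2$) and belongs to $H^{-1}$.

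Send a current $k^{-j}$ to the centre of each retained cube of generation $j$ from the centre of its parent. This flow connects the root to $\alpha$, and its cost is
$$\mathcal G\le C\sum_jk^{j/3}2^{-j}<\infty .$$

Place all rational translates and dilates of $\alpha$ that fit in the charts of a finite atlas. Joining two roots by an arc gives countably many flows $T_p$ of finite cost, whose divergences are the differences of these copies.

These differences span a dense subspace of the mean-zero elements of $H^{-1}$. Indeed, suppose that $u\in H^1$ has the same integral against every copy. Then in each chart its convolutions with the reflected dilates of $\alpha$ equal one constant. Letting the dilation tend to zero shows that $u$ is constant.

Set $m_0=\sum_pt_p|I_p|^{2/3}$, with $t_p>0$ small enough that $|m_0|<\infty$. Each $T_p$ has finite dissipation on $m_0$. Thus every $g\in L_0^2$ has an admissible pair $(J_0,T_0)$ with $\|J_0\|$ arbitrarily small and $\int I_0^2/m_0^2\,d\mathcal H^1<\infty$. It follows that $\mathcal R_{tm_0}(g)\to0$ as $t\to\infty$. The convergence holds in norm, since all these forms are dominated by the compact form $\mathcal R_0$.

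Now let $\mathcal R=\mathcal R_m(g)>0$, and take $\|J_0\|\le\sqrt{\mathcal R}/2$. Mix nearly optimal pairs for $m$ with $(J_0,T_0)$, using weights $1-s$ and $s$. The inequality
$$\frac{(I+I')^2}{(m+m')^2}\le\frac{I^2}{m^2}+\frac{I'^2}{m'^2}$$
gives $\mathcal R_{m+tm_0}(g)\le(1-s)^2\mathcal R+s\mathcal R+O(s^2)$. This is less than $\mathcal R$ for small $s>0$. $\blacksquare$

### F. Proofs of Theorems 1 and 2 and Corollary 1

**Theorem 1.** Let $\mathcal I^*=\inf\{|m|:\lambda_i(m)\ge\Lambda\}$. By Lemma 2, $\mathcal I^*<\infty$. The same lemma and the min-max principle give $\lambda_i(m+tm_0)>\lambda_i(m)$ whenever $t>0$ and $\lambda_i(m)<\infty$. The infimum is therefore unchanged if we require $\lambda_i(m)>\Lambda$. Proposition 3 then gives
$$\limsup-s_n^{-1}\log\mathbb P(\lambda_{i,n}\ge\Lambda)\le\mathcal I^* .$$

Conversely, let $E_n\subset\{\lambda_{i,n}\ge\Lambda\}$ be events with $-s_n^{-1}\log\mathbb P(E_n)\to t\le\mathcal I^*$ along a subsequence. By Lemma 1, we can select samples in $E_n$ with $\limsup\mathcal K_n\le t$. Proposition 2 provides a limit $\nu$ whose network part satisfies $\lambda_i(m)\ge\Lambda$. Hence
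$$\mathcal I^*\le|m|\le|\nu|\le t\le\mathcal I^* .$$
So $t=\mathcal I^*$, the network $m$ is a minimizer, and $\nu=m\mathcal H^1$.

Taking $E_n=\{\lambda_{i,n}\ge\Lambda\}$ proves the limit and the attainment. The minimum is positive because $\lambda_i(0)<\Lambda$. If the conditional statement failed, the events $E_n=\{\lambda_{i,n}\ge\Lambda,\ \nu_n\notin O\}$ would have exponent $\mathcal I^*$ along a subsequence. They would produce a minimizer outside $O$, which is a contradiction. $\blacksquare$

**Theorem 2.** We have $Q(tm_0)\le\mathcal R_{tm_0}(f)\to0$ as $t\to\infty$. If $Q(m)>0$, its minimizer $g=(1+a\mathcal R_m)^{-1}f$ has $\mathcal R_m(g)>0$, so Lemma 2 gives $Q(m+tm_0)<Q(m)$. The preceding argument therefore applies, with exponent
$$\min\{|m|:Q(m)\le q\}=\inf\{|m|:Q(m)<q\}.$$
The identity $\|\zeta\|_a^2=\inf\{a^{-1}\|w\|^2+\|J\|^2:\zeta=w+\operatorname{div}J\}$ shows that
$$Q(m)=\inf_T\Big\{\|f-\operatorname{div}T\|_a^2+\int\frac{I^2}{m^2}\,d\mathcal H^1\Big\}.$$
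By Hölder's inequality, $\int I^2/m^2\,d\mathcal H^1\ge\mathcal G(T)^3/|m|^2$, with equality when $m$ is proportional to $|I|^{2/3}$. Minimizing $|m|$ for each fixed $T$ gives the formula for $\mathcal I(q)$. $\blacksquare$

**Corollary 1.** Let $d=4$ and take samples with $\mathcal K_n\le t$. The irregular cells have total volume at most $C\theta^{-2}h^{3/2}\log(1/h)=o(h)$, and their $\mu_n$-mass tends to zero.

Let $u_n=(a+\mathbf L_n)^{-1}f$. Let $v_n$ be its cell mean on regular cells and zero elsewhere, and let $u$ be a weak limit of $v_n$. Since $v_n$ is uniformly bounded, the pairs that meet an irregular cell contribute $o(h)/h=o(1)$ to (12). Jensen's inequality on the remaining pairs gives $\|\nabla u\|^2\le\liminf\mathcal E_n(u_n)$.

Also, $\|u\|\le\liminf\|u_n\|_n$ and $\langle f,u_n\rangle_n\to\langle f,u\rangle$. Every limit point of $Q_n$ is therefore at most
$$2\langle f,u\rangle-a\|u\|^2-\|\nabla u\|^2\le Q(0).$$
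Thus $\{Q_n\ge Q(0)+\delta\}\subset\{\mathcal K_n>t\}$ for every $t$ and all large $n$. By Lemma 1, this tail is negligible at speed $s_n$. Theorem 2 gives the other tail. $\blacksquare$
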